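# NECESSARY AND SUFFICIENT CONDITIONS FOR CONVEXITY AND CONCAVITY OF THE OPTIMAL VALUE FUNCTION OF SMOOTH PROGRAMS UNDER CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard sufficient condition for convexity of the optimal value function $f^*$ is joint convexity of the problem in its variables and parameters. For the parametric nonlinear programming problem we replace it by a necessary and sufficient condition that involves only first and second derivatives at optimal solutions. The parameter set is assumed open and convex. Solutions are assumed to exist, to form a compact set over each compact set of parameters, and to satisfy the Mangasarian–Fromovitz and constant rank constraint qualifications. The data are of class $C^{d,1}$, where $d$ bounds the nullity of the reduced Hessian of the Lagrangian, or of class $C^2$ if $d\le 1$. We do not require convex data, unique solutions or multipliers, strict complementarity, or second order sufficiency. Concavity and affineness of $f^*$ are characterized under the same assumptions. For every $d\ge2$ and $\alpha<1$, the convexity and concavity criteria both fail for $C^{d,\alpha}$ data. Without the constant rank condition, the convexity criterion fails even for $C^\infty$ data.

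## 1. INTRODUCTION

Let $S\subset E^k$ be open and convex, and let $R$ be a point-to-set map from $S$ to $E^n$ with graph $G(R)$. The problem

$$\min_x\ f(x,\varepsilon)\quad\text{s.t.}\quad x\in R(\varepsilon)\qquad\qquad P(\varepsilon)$$

has optimal value $f^*(\varepsilon)$ and solution set $S^*(\varepsilon)$. Most of this paper concerns the parametric nonlinear programming (NLP) problem

$$\min_{x\in M}\ f(x,\varepsilon)\quad\text{s.t.}\quad g_i(x,\varepsilon)\ge0,\ i=1,\dots,m,\qquad h_j(x,\varepsilon)=0,\ j=1,\dots,p.\qquad P_3(\varepsilon)$$

The basic convexity result of Fiacco and Kyparisis (1982, Proposition 2.2 and Corollary 2.7) extends results of Mangasarian and Rosen (1964) and Rockafellar (1970). It states that $f^*$ is convex when $f$ is jointly convex and $R$ is an essentially convex map. These hypotheses restrict the problem at all feasible points and are far from necessary. The same authors prove a concavity counterpart, observe that it is hard to apply to $P_3(\varepsilon)$, and ask for more results on that problem. Our purpose is to give exact conditions for both properties, under assumptions (A1)–(A4) below.

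Several later results bear on this question. Kyparisis and Fiacco (1987) treat generalized convexity, and Ross and Witt Nyström (2018) prove a minimum principle for general Hessian conditions. In both papers the hypotheses are global. Classical sensitivity theory computes the Hessian of $f^*$ at a unique solution, but needs linear independence, strict complementarity and second order sufficiency [Fiacco (1983)].

The closest earlier work is that of Ancona (1995), who proved a conjecture of Trépreau for scalar $x$ [see also Hörmander (1994, Section 1.7)]. The idea of characterizing convexity of a minimum by the infinitesimal behavior of $f$ near the minimizers is theirs. Ancona also considers vector $x$ and gives an expression for the Hessian of a $C^{1,1}$ value function. We have not been able to consult the full text of his paper, so we claim no priority for the unconstrained special cases of our results. Our contribution is the criterion for programs with parameter-dependent constraints and possibly nonunique multipliers, under a sharp smoothness assumption that depends on the degeneracy of the solutions rather than on the number of variables.

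We now fix the notation. Put $c_i=g_i$ and $c_{m+j}=h_j$, and write $z=(x,\varepsilon)$. We call $z$ an "optimal pair" if $\varepsilon\in S$ and $x\in S^*(\varepsilon)$. The symbols $\nabla$ and $\nabla^2$ without a subscript refer to $z$. The Lagrangian is $L(z,u)=f(z)-\sum_i u_ic_i(z)$. At an optimal pair define

$$
\begin{aligned}
I(z)&=\{i\mid c_i(z)=0\},\\
U(z)&=\{u\mid \nabla_xL(z,u)=0,\ \ u_i\ge0\text{ for }i\le m,\ \ u_i=0\text{ for }i\notin I(z)\},\\
\Pi(z)&=\{\nabla_\varepsilon L(z,u)\mid u\in U(z)\},\\
T(z)&=\{v\in E^{n+k}\mid \nabla c_i(z)^Tv=0\text{ for }i\in I(z)\}.
\end{aligned}
$$

For $\eta\in E^k$ let

$$\sigma(z;\eta)=\inf\Big\{\max_{u\in U(z)}v^T\nabla^2L(z,u)v\ \Big|\ v=(\xi,\eta)\in T(z)\Big\},\qquad \inf\emptyset=+\infty .$$

A function is of class $C^{r,\alpha}$ if it is $C^r$ and its derivatives of order $r$ are locally Hölder continuous with exponent $\alpha$. Our assumptions are as follows.

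**(A1)** $S^*(\varepsilon)\neq\emptyset$ for all $\varepsilon\in S$, and the optimal pairs over any compact subset of $S$ form a compact set.

**(A2)** $M$ is open, $f$ and the $c_i$ are $C^2$ on $M\times S$, and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every optimal pair. That is, the $\nabla_xh_j$ are linearly independent, and some $\xi$ orthogonal to them satisfies $\nabla_xg_i^T\xi>0$ for all active $g_i$.

**(A3)** Every optimal pair $z$ has a neighborhood in $M\times S$ on which each family $\{\nabla_xc_i\}_{i\in J}$, $J\subset I(z)$, has constant rank.

**(A4)** There is an integer $d$ such that, for every optimal pair $z$ and every $u\in U(z)$, the form $\xi^T\nabla_x^2L(z,u)\xi$ on the space $\{\xi\mid(\xi,0)\in T(z)\}$ has nullity at most $d$. If $d\ge2$, then $f$ and the $c_i$ are of class $C^{d,1}$.

Linear independence of the active $x$-gradients (LICQ) implies both MFCQ and (A3). Assumption (A3) also holds for constraints of the form $a_i^Tx-b_i(\varepsilon)$. The nullity in (A4) never exceeds $n-p$, so (A4) is automatic for $C^\infty$ data.

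Three known facts will be used.

**(F1)** At a local minimizer of a $C^2$ program satisfying MFCQ, the multiplier set is nonempty and compact. For each $v$ orthogonal to the gradients of all active constraints, some multiplier makes the Hessian form of the Lagrangian nonnegative at $v$ [Gauvin (1977), Ben-Tal (1980)].

**(F2)** If MFCQ holds at a feasible pair $z$, then for $(x',\varepsilon')$ near $z$ the distance from $x'$ to $R(\varepsilon')$ is at most a constant times the constraint violation at $(x',\varepsilon')$ [Robinson (1976)].

**(F3)** Under (A1)–(A3), $f^*$ is locally Lipschitz and has the one-sided directional derivatives

$$Df^*(\varepsilon;\eta)=\min_{x\in S^*(\varepsilon)}\ \max_{a\in\Pi(x,\varepsilon)}a^T\eta$$

[Gauvin and Dubeau (1982), Janin (1984); see Guo, et al. (2014) for a compactness hypothesis weaker than (A1)].

## 2. A SARD PROPERTY OF ONE-PARAMETER PROGRAMS

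Convexity and concavity can be tested on lines $\varepsilon=\varepsilon_0+t\eta$. Restriction to a line preserves (A1)–(A4), replaces $\Pi(z)$ by $\{a^T\eta\mid a\in\Pi(z)\}$, and turns $\sigma(z;\eta)$ into $\sigma(z;1)$. We therefore study a scalar parameter $t$ first.

The difficulty is that the solutions need not lie on rectifiable curves, so the optimality conditions cannot be differentiated along them. We begin with a parametric form of the decomposition of Morse (1939). A statement of this kind appears in Moreira (2001), and we include a proof of the version needed here.

**Proposition 2.1**

Let $e,r\ge0$ be integers, let $W\subset E^e\times E^1$ be open, and let $A\subset W$. Then $A$ is a countable union of sets $\Psi(D)$ with the following properties. The map $\Psi(y,t)=(\psi(y,t),t)$ is a $C^1$ map into $W$, defined on the product of an open ball of dimension at most $e$ and an open interval, and $D$ is a subset of this product. For every $a\in C^{r,1}(W)$ vanishing on $A$ and every $(y,t)\in D$,

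$$a(\Psi(y',t))=O(\|y'-y\|^{r+1})\quad\text{as }y'\to y .$$

*Proof:* If $e=0$ or $r=0$, use identity maps. Otherwise we use induction on $e+r$. Let $A'$ be the set of points of $A$ at which the first $e$ partial derivatives of every such function $a$ vanish. These derivatives are $C^{r-1,1}$ functions vanishing on $A'$. Decompose $A'$ using the case $(e,r-1)$. The gradient of $y'\mapsto a(\Psi(y',t))$ is then $O(\|y'-y\|^r)$, and integration from $y$ to $y'$ gives the estimate.

At a point of $A\setminus A'$, some $a_0\in C^{r,1}(W)$ vanishing on $A$ has a nonzero derivative in one of the first $e$ variables. By the implicit function theorem, the zero set of $a_0$ is locally the image of a $C^{r,1}$ map $X$ that preserves $t$ and is defined on an open subset of $E^{e-1}\times E^1$. Each $a\circ X$ is $C^{r,1}$ and vanishes on $X^{-1}(A)$. Decompose $X^{-1}(A)$ using the case $(e-1,r)$, and compose the resulting maps with $X$. Countably many such neighborhoods cover $A\setminus A'$. ■

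The density argument in the next proof is adapted from the endpoint form of Sard's theorem due to Bates (1993). "Null" means of Lebesgue measure zero.

**Proposition 2.2**

Let $q(y,t)$ be a real function on an open subset of $E^e\times E^1$, of class $C^1$ if $e\le1$ and of class $C^{e-1,1}$ if $e\ge2$. Let $\nabla_yq=0$ on a set $A$. Suppose that for each $w=(y,t)\in A$ there is a constant $C$ such that

$$|t'-t|\le C\,|q(w')-q(w)-q_t(w)(t'-t)|\tag{2.1}$$

for all $w'=(y',t')\in A$ near $w$. Then the sets of values taken on $A$ by $t$ and by $q$ are null.

*Proof:* Put $Q=(t,q)$, and let $\Delta$ denote the increment from $w$ to $w'$. If $e\le1$, then $\Delta q-q_t\Delta t=o(\|\Delta y\|+|\Delta t|)$. For $e=0$, (2.1) now shows that $A$ is discrete, hence countable. For $e=1$ it gives

$$\|\Delta Q\|=o(\|\Delta y\|)\quad\text{as }w'\to w\text{ in }A,\tag{2.2}$$

and in this case we set $D=A$.

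If $e\ge2$, apply Proposition 2.1 with $r=e-2$. It suffices to treat one set $\Psi(D)$. We write $q$ for the $C^1$ function $q\circ\Psi$, and regard its variable $y$ as lying in a subspace of $E^e$. On $D$ the value of $q_t$ is unchanged and (2.1) still holds. Applying Proposition 2.1 to the components of the original $\nabla_yq$ and integrating, we obtain at each $(y,t)\in D$

$$q(y',t)-q(y,t)=O(\|\Delta y\|^e).$$

Continuity of $q_t$ gives $q(y',t')-q(y',t)=q_t(y,t)\Delta t+o(|\Delta t|)$. Hence (2.1) yields $\|\Delta Q\|=O(\|\Delta y\|^e)$ as $w'\to w$ in $D$.

For either $e=1$ or $e\ge2$, consider the points of $D$ at which this last estimate holds with constant $j$ within distance $1/j$, and cut that set into pieces of diameter less than $1/j$. Thus $D$ is a countable union of bounded pieces on each of which

$$\|\Delta Q\|\le C\|\Delta y\|^e\tag{2.3}$$

for all pairs of points, with a single $C$. Fix a piece and let $Y\subset E^e$ be its projection. By (2.3), $t$ and $q$ are continuous functions of $y\in Y$. Let $|\cdot|$ denote outer measure and let $Q_i$ be either component of $Q$. Covering by cubes gives

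$$|Q_i(Y')|\le Ce^{e/2}|Y'|\quad\text{for all }Y'\subset Y .$$

In particular, null subsets of $Y$ have null images.

We claim that $\|\Delta Q\|=o(\|\Delta y\|^e)$ at almost every $y\in Y$. For $e=1$ this follows from (2.2). For $e\ge2$, let $y\in Y$ be a density point of the closure of $Y$, and fix an integer $N$. If $y'\in Y$ is close enough to $y$, each point $y+(j/N)\Delta y$, $0<j<N$, is within $\|\Delta y\|/N$ of a point of $Y$. Summing (2.3) along the resulting chain gives

$$\|\Delta Q\|\le 3^eCN^{1-e}\|\Delta y\|^e .$$

Since $N$ is arbitrary, the claim follows.

Given $\delta>0$, let $Y_j$ consist of those $y\in Y$ for which $\|\Delta Q\|\le\delta\|\Delta y\|^e$ whenever $y'\in Y$ and $\|\Delta y\|<1/j$. Covering by cubes of diameter less than $1/j$ gives $|Q_i(Y_j)|\le\delta e^{e/2}|Y|$. The sets $Y_j$ increase and exhaust $Y$ up to a null set. Outer measure is continuous along increasing sequences, so $|Q_i(Y)|\le\delta e^{e/2}|Y|$. Now let $\delta\to0$. ■

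We return to $P_3$ with $k=1$ and $\varepsilon=t$, and write $\sigma(z)=\sigma(z;1)$. We call $J\subset I(z)$ a "basis" at an optimal pair $z$ if $\{\nabla_xc_i(z)\}_{i\in J}$ is a basis of the span of the active $x$-gradients. The set $N_J=\{c_i=0,\ i\in J\}$ is then, near $z$, a $C^2$ manifold with a parametrization $(\chi(y,t),t)$ over the product of a ball and an interval. There is a unique vector $u^J$ supported on $J$ with $\nabla_xL(z,u^J)=0$. Its components may have either sign.

We call $z$ "ordinary" if, for every basis $J$ and every $i\in I(z)$, the restriction of $c_i$ to $N_J$ has zero first and second derivatives at $z$. A value $t$ is "ordinary" if all optimal pairs $(x,t)$ are ordinary. Under LICQ every optimal pair is ordinary.

**Proposition 2.3**

Consider $P_3(t)$ under (A1)–(A3).

(a) All but countably many $t\in S$ are ordinary.

(b) If $z$ is ordinary and $J$ is a basis at $z$, then $T(z)$ is the tangent space of $N_J$. The number $\pi(z)=L_t(z,u)$ and the restriction of the form $\nabla^2L(z,u)$ to $T(z)$ are the same for all $u\in U(z)\cup\{u^J\}$.

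(c) The function $\sigma$ is bounded above on the ordinary pairs over any compact subset of $S$.

(d) If $z=(x,t)$ is ordinary and $b>\sigma(z)$, then for all small $|s|$,

$$f^*(t+s)\le f^*(t)+\pi(z)s+\tfrac12bs^2 .$$

In particular, $\pi(z)=(f^*)'(t)$ whenever this derivative exists.

*Proof:* (a) Fix index sets $J\subset I$, and let $Z$ be the set of optimal pairs with active set $I$ and basis $J$. By (A3), near a point of $Z$ each $\nabla_xc_i$, $i\in I$, lies in the span of the $\nabla_xc_j$, $j\in J$. Therefore $c_i(\chi(y,t),t)$ is a $C^2$ function $\gamma_i(t)$ of $t$ alone. At the points of $Z$ in this neighborhood, $\gamma_i(t)=0$. Unless $t$ is an isolated zero of $\gamma_i$, we also have $\gamma_i'(t)=\gamma_i''(t)=0$. Isolated zeros are countable, countably many neighborhoods cover $Z$, and there are finitely many choices of $I$ and $J$.

(b) The gradients of all active constraints annihilate the tangent space of $N_J$, so that space equals $T(z)$. It contains a vector of the form $(\xi,1)$. For $u\in U(z)$, the function $F=L(\cdot,u)-L(\cdot,u^J)$ is a linear combination of active constraints, and so vanishes to second order along $N_J$ at $z$. Since $\nabla_xF(z)=0$ and $\nabla F(z)^T(\xi,1)=0$, we have $\nabla F(z)=0$. Differentiating twice along curves in $N_J$ now gives $v^T\nabla^2F(z)v=0$ for $v\in T(z)$.

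(c) Otherwise (A1) provides ordinary pairs $z_\nu$ with a common basis $J$ that converge to an optimal pair $z$ and satisfy $\sigma(z_\nu)\to+\infty$. Then $J\subset I(z)$, and by (A3) the $x$-gradients indexed by $J$ are independent at $z$. Hence the vectors $u^J$ at $z_\nu$ are bounded, and so are the vectors $\xi_\nu$ of least norm with $(\xi_\nu,1)\in T(z_\nu)$. By (b), $\sigma(z_\nu)$ is bounded above, a contradiction.

(d) Choose $v=(\xi,1)\in T(z)$ with $v^T\nabla^2L(z,u^J)v<b$. Let $z(s)=(x(s),t+s)$ be a $C^2$ curve in $N_J$ through $z$ with velocity $v$. Since $\nabla_xL(z,u^J)=0$,

$$f(z(s))=L(z(s),u^J)=f^*(t)+\pi(z)s+\tfrac12s^2v^T\nabla^2L(z,u^J)v+o(s^2).$$

Along the curve the constraints in $I(z)$ are $o(s^2)$, and the others remain positive. By (F2), some point of $R(t+s)$ lies within $o(s^2)$ of $x(s)$. This proves the inequality. ■

The independence of the multiplier in (b) parallels a known property of second order conditions under constant rank [Andreani, et al. (2010)]. The next result is our substitute for differentiating along the solutions.

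**Proposition 2.4**

Consider $P_3(t)$ under (A1)–(A4). Let $A$ be a set of ordinary pairs on which $\sigma>-\infty$. Suppose that for each $z=(x,t)\in A$ there is a constant $C$ such that

$$|t'-t|\le C\,|\pi(z')-\pi(z)-\sigma(z)(t'-t)|\tag{2.4}$$

for all $z'=(x',t')\in A$ near $z$. Then the sets of values taken on $A$ by $t$ and by $\pi$ are null.

*Proof:* After a finite partition we may assume that the points of $A$ have a common basis $J$, and that the form in (A4) has the same nullity $e\le d$ at all of them. Put

$$\omega=(x,(u_i)_{i\in J}),\qquad \Phi(\omega,t)=f(x,t)-\sum_{i\in J}u_ic_i(x,t).$$

Lift each $z\in A$ to a point $(\omega,t)$ by means of $u^J$. Let $B$ be the matrix with rows $\nabla_xc_i^T$, and let $\beta$ be the vector with components $\partial c_i/\partial t$, for $i\in J$. At a lifted point, $\nabla_\omega\Phi=0$, $\Phi_t=\pi(z)$, and

$$H:=\nabla^2_\omega\Phi=\begin{pmatrix}\nabla_x^2L&-B^T\\-B&0\end{pmatrix},\qquad \nabla_\omega\Phi_t=\begin{pmatrix}\nabla_xL_t\\-\beta\end{pmatrix}.$$

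Since $B$ has independent rows, the kernel of $H$ is isomorphic to the null space of the form $\nabla_x^2L$ on $\ker B$. It therefore has dimension $e$.

By Proposition 2.3(b), $\sigma(z)$ is the infimum of

$$\xi^T\nabla_x^2L\,\xi+2\xi^T\nabla_xL_t+L_{tt}\quad\text{subject to}\quad B\xi+\beta=0 .$$

A quadratic function bounded below on an affine space attains its infimum. The optimality conditions at a minimizer $\xi$ give $\mu$ with $\nabla_x^2L\,\xi+\nabla_xL_t=B^T\mu$. For $\zeta=(\xi,\mu)$ we then have

$$H\zeta=-\nabla_\omega\Phi_t,\qquad \sigma(z)=L_{tt}+\xi^T\nabla_xL_t-\mu^T\beta=\Phi_{tt}-\zeta^TH\zeta .\tag{2.5}$$

Fix a lifted point, and select $n+|J|-e$ components of $\nabla_\omega\Phi$ whose $\omega$-gradients are independent there. Locally their common zero set has a parametrization $(\omega(y,t),t)$ with $y\in E^e$. This parametrization and the function

$$q(y,t)=\Phi_t(\omega(y,t),t)$$

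are $C^1$, and they are $C^{d-1,1}$ if $d\ge2$.

Every nearby lifted point lies on this zero set. At each such point the selected rows span the row space of $H$, because $H$ has the same rank there. Differentiating the selected equations and using (2.5), we obtain $H\omega_y=0$ and $H(\omega_t-\zeta)=0$. Consequently, at these points,

$$q=\pi(z),\qquad (\nabla_yq)^T=-\zeta^TH\omega_y=0,\qquad q_t=\Phi_{tt}-\zeta^TH\omega_t=\sigma(z).$$

Thus (2.4) gives (2.1), and Proposition 2.2 applies. Countably many such neighborhoods cover the lifted set. ■

## 3. CONVEXITY OF THE OPTIMAL VALUE FUNCTION

The number $k$ of parameters is again arbitrary. The following is our main result.

**Proposition 3.1**

Consider the parametric NLP problem $P_3(\varepsilon)$ under (A1)–(A4). Then $f^*$ is convex on $S$ if and only if both of the following conditions hold.

**(C1)** $\Pi(x,\varepsilon)\cap\Pi(x',\varepsilon)\ne\emptyset$ whenever $\varepsilon\in S$ and $x,x'\in S^*(\varepsilon)$.

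**(C2)** For every optimal pair $z$ and every $v\in T(z)$, there is $u\in U(z)$ with $v^T\nabla^2L(z,u)v\ge0$.

For sufficiency, (C2) is needed at only one solution for each $\varepsilon$.

*Proof:* Suppose that $f^*$ is convex. Let $a$ be a subgradient at $\varepsilon$, and let $z=(x,\varepsilon)$ be any optimal pair over $\varepsilon$. For $\varepsilon'\in S$ and $x'\in R(\varepsilon')$,

$$f(x',\varepsilon')-a^T\varepsilon'\ \ge\ f^*(\varepsilon')-a^T\varepsilon'\ \ge\ f(z)-a^T\varepsilon .\tag{3.1}$$

So $z$ minimizes the left side over both variables, subject to the constraints. This joint program satisfies MFCQ at $z$, and its multipliers are those $u\in U(z)$ with $\nabla_\varepsilon L(z,u)=a$. By (F1), $a\in\Pi(z)$ and (C2) holds at $z$. Since $a$ does not depend on $x$, (C1) holds too.

For the converse we may assume $k=1$. By (F3) and (C1), the left and right derivatives of $f^*$ satisfy

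$$(f^*)'_-(t)=\max_{x\in S^*(t)}\min\Pi(x,t)\ \le\ \min_{x\in S^*(t)}\max\Pi(x,t)=(f^*)'_+(t).\tag{3.2}$$

Suppose that $f^*$ is not convex. Then on some interval $[t_1,t_2]\subset S$ it rises strictly above its chord. For small $\kappa>0$ the same is true of

$$\phi(t)=f^*(t)+\tfrac12\kappa t^2 .$$

Hence there is an open interval $V$, containing the slope of the chord of $\phi$, such that for each $r\in V$ the function $\phi(t)-rt$ attains its maximum over $[t_1,t_2]$ at an interior point $t(r)$.

At that point $\phi'_+\le r\le\phi'_-$. By (3.2), $\phi$ is differentiable there with derivative $r$. In particular, $r\mapsto t(r)$ is injective. Adding the inequalities that express maximality at $t(r)$ and at $t(r')$ gives

$$(r'-r)\,(t(r')-t(r))\le0 .\tag{3.3}$$

Let $V_0$ be the set of $r\in V$ for which $t(r)$ is ordinary. By injectivity and Proposition 2.3(a), $V\setminus V_0$ is countable. For $r\in V_0$ choose an optimal pair $z(r)$ over $t(r)$ at which (C2) holds. By Proposition 2.3,

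$$0\le\sigma(z(r))<\infty,\qquad \pi(z(r))=r-\kappa t(r).$$

Let $\Delta$ denote increments from $r$ to $r'$ in $V_0$. By (3.3), $\Delta r$ and $-\Delta t$ have the same sign, so

$$|\Delta\pi-\sigma(z(r))\Delta t|=|\Delta r|+\big(\kappa+\sigma(z(r))\big)|\Delta t|\ge\kappa|\Delta t| .$$

Thus $A=\{z(r)\mid r\in V_0\}$ satisfies (2.4), and $\pi(A)$ is null by Proposition 2.4.

On the other hand, $|\Delta\pi|=|\Delta r|+\kappa|\Delta t|\ge|\Delta r|$. Hence $V_0$ is a Lipschitz image of $\pi(A)$ and is null as well. This is impossible, since $V_0$ omits only countably many points of an interval. ■

Condition (C1) is vacuous when solutions are unique. The next example shows some of the degeneracy that the assumptions allow.

**Example 3.2**

Minimize $(x_1^3-\varepsilon)^2+x_2$ subject to $x_2\ge\varepsilon$ and $x_2\ge-\varepsilon$. The objective is not convex. At $\varepsilon=0$ the multipliers are not unique, second order sufficiency fails, and the solution $(\varepsilon^{1/3},|\varepsilon|)$ is not Lipschitz. Nevertheless (A1)–(A4) hold, and at each optimal pair $\nabla^2L=2ww^T$ with $w=(3x_1^2,0,-1)^T$. Proposition 3.1 therefore applies, in agreement with $f^*(\varepsilon)=|\varepsilon|$.

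Under LICQ, connectedness can replace uniqueness. It holds, for instance, if $f$ is quasiconvex in $x$ and $R$ is convex-valued.

**Corollary 3.3**

Consider $P_3(\varepsilon)$ under (A1), (A2) and (A4). Suppose that LICQ holds at every optimal pair and that every $S^*(\varepsilon)$ is connected. Then $f^*$ is convex on $S$ if and only if $\nabla^2L$ is positive semidefinite on $T(z)$ at every optimal pair $z$.

*Proof:* We need only derive (C1) from (C2). Fix $\varepsilon$ and restrict the problem to a line through $\varepsilon$ with direction $\eta$. Let $A$ be the set of optimal pairs over $\varepsilon$. These pairs are ordinary and satisfy $\sigma\ge0$, and (2.4) is trivial because $t$ is constant on $A$. Hence $\pi(A)$ is null.

Under LICQ the unique multiplier depends continuously on the optimal pair, so $\pi(A)$ is also connected. It is therefore a single point. Thus $\nabla_\varepsilon L^T\eta$ is constant on $S^*(\varepsilon)$ for every $\eta$, which gives (C1). ■

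We next specialize to the standard right-hand-side problem, in which $f=f(x)$ and $c_i(x,\varepsilon)=\bar c_i(x)-\varepsilon_i$.

**Corollary 3.4**

Consider the standard right-hand-side problem under the hypotheses of Corollary 3.3. Then $f^*$ is convex on $S$ if and only if $\nabla_x^2f(x)-\sum_iu_i\nabla_x^2\bar c_i(x)$ is positive semidefinite on $E^n$ at every optimal pair, where $u$ is its multiplier.

*Proof:* Here $(\xi,\eta)^T\nabla^2L\,(\xi,\eta)=\xi^T\nabla_x^2L\,\xi$, and every $\xi\in E^n$ is the first component of a vector in $T(z)$. ■

The best modulus of strong convexity is also determined at the optimal pairs.

**Corollary 3.5**

Consider $P_3(\varepsilon)$ under (A1)–(A4), and let $\gamma$ be real. Then $f^*-\frac\gamma2\|\varepsilon\|^2$ is convex on $S$ if and only if (C1) holds and $\sigma(z;\eta)\ge\gamma\|\eta\|^2$ for all optimal pairs $z$ and all $\eta$.

*Proof:* Apply Proposition 3.1 to the objective $f-\frac\gamma2\|\varepsilon\|^2$. ■

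Smoothness and the constraint qualifications may fail on a relatively closed set of parameters, provided that a local minimality condition is imposed there.

**Proposition 3.6**

Consider the general problem $P(\varepsilon)$ with $f$ continuous and (A1) satisfied. Let $S_0\subset S$ be an open set, possibly empty, over which the problem has the form $P_3(\varepsilon)$ and satisfies (A2)–(A4). Then $f^*$ is convex on $S$ if and only if (C1) and (C2) hold over $S_0$ and the following condition holds.

**(C0)** For each $\varepsilon\in S\setminus S_0$ there is $a\in E^k$ such that every optimal pair over $\varepsilon$ is a local minimizer of $f(x',\varepsilon')-a^T\varepsilon'$ on $G(R)$.

*Proof:* Necessity follows from (3.1) as before. For sufficiency, (A1) shows that $f^*$ is continuous. It also shows that the optimal pairs over $\varepsilon'$ lie in any prescribed neighborhood of $S^*(\varepsilon)\times\{\varepsilon\}$ when $\varepsilon'$ is near $\varepsilon$. Hence (C0) gives

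$$f^*(\varepsilon')\ge f^*(\varepsilon)+a^T(\varepsilon'-\varepsilon)$$

near each $\varepsilon\in S\setminus S_0$.

If $f^*$ is not convex, restrict to a line and construct $t(r)$ as in Proposition 3.1. At $t=t(r)$ we have $f^*(t+s)+f^*(t-s)-2f^*(t)\le-\kappa s^2$ for small $s$. Thus every $t(r)$ lies in $S_0$. The rest of that proof is unchanged, with (F3) and Propositions 2.3 and 2.4 applied on each of the countably many intervals in which the line meets $S_0$. ■

## 4. CONCAVITY AND AFFINENESS OF THE OPTIMAL VALUE FUNCTION

For $k=1$ we call $f^*$ "twice differentiable" at $t$ if $(f^*)'(t)$ exists and there is a finite number $(f^*)''(t)$ such that

$$(f^*)'(t')=(f^*)'(t)+(f^*)''(t)(t'-t)+o(|t'-t|)$$

as $t'\to t$ through points of differentiability. Concave functions have this property almost everywhere.

**Proposition 4.1**

Consider $P_3(t)$ under (A1)–(A3), and let $D$ be the set of ordinary values at which $f^*$ is twice differentiable. Then $(f^*)''(t)\le\sigma(x,t)$ for all $t\in D$ and $x\in S^*(t)$. If (A4) holds, then for almost every $t\in D$ there is equality for all $x\in S^*(t)$.

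*Proof:* Since $f^*$ is locally Lipschitz, integration gives a second order Taylor expansion at each $t\in D$. Comparison with Proposition 2.3(d) proves the inequality.

Let $A$ be the set of optimal pairs over $D$ at which the inequality is strict. Then $\sigma$ is finite on $A$. For $z,z'\in A$ with $z'\to z$,

$$\pi(z')-\pi(z)-\sigma(z)(t'-t)=\big((f^*)''(t)-\sigma(z)\big)(t'-t)+o(|t'-t|).$$

This implies (2.4), so the values of $t$ on $A$ form a null set. ■

**Proposition 4.2**

Consider $P_3(\varepsilon)$ under (A1)–(A4). Then $f^*$ is concave on $S$ if and only if the following conditions hold for each $\eta\ne0$.

**(C3)** For every $\varepsilon\in S$ there are $x,x'\in S^*(\varepsilon)$ with
$$\max_{a\in\Pi(x,\varepsilon)}a^T\eta\ \le\ \min_{a\in\Pi(x',\varepsilon)}a^T\eta .$$

**(C4)** For almost every $\varepsilon\in S$ there is $x\in S^*(\varepsilon)$ with $\sigma(x,\varepsilon;\eta)\le0$.

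Sufficiency does not require (A4).

*Proof:* By (F3), condition (C3) says that $Df^*(\varepsilon;\eta)+Df^*(\varepsilon;-\eta)\le0$. This holds if $f^*$ is concave.

To obtain (C4), let $Z$ be the set of $\varepsilon$ for which $\sigma(x,\varepsilon;\eta)>0$ at some solution $x$. By the Tarski–Seidenberg theorem, $\sigma(z;\eta)>0$ is a semialgebraic condition on the values and the first two derivatives of the data at $z$. Semialgebraic sets are countable unions of closed sets. By (A1), $Z$ is therefore a countable union of compact sets, and so is measurable. If $f^*$ is concave, Proposition 4.1 shows that $Z$ meets every line with direction $\eta$ in a null set. Fubini's theorem gives (C4).

Conversely, assume (C3) and (C4), and fix $\eta$. On almost every line with direction $\eta$, the inequality in (C4) holds at almost every point. Since $f^*$ is continuous, it suffices to prove concavity on these lines. We may thus assume $k=1$.

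Fix a compact interval in $S$. By Proposition 2.3(c), some $b$ exceeds $\sigma$ at all ordinary pairs over it. We claim that

$$\phi(t)=f^*(t)-\tfrac12(b+1)t^2$$

is concave on this interval. If not, then for all $r$ in some open interval, $\phi(t)-rt$ has an interior local minimizer $t(r)$. There $\phi'_-\le r\le\phi'_+$, so (C3) forces $\phi'(t(r))=r$. The points $t(r)$ are therefore distinct, and one of them, say $t$, is ordinary. Proposition 2.3(d) gives $\phi(t+s)+\phi(t-s)-2\phi(t)\le-s^2$ for small $s$. This contradicts minimality and proves the claim.

Thus $\phi'_+$ is nonincreasing, so its increments are at most the integrals of its derivative. Restoring the quadratic term, we obtain for interior points $t_1<t_2$

$$(f^*)'_+(t_2)-(f^*)'_+(t_1)\le\int_{t_1}^{t_2}(f^*)''(t)\,dt .$$

The integrand is nonpositive almost everywhere, by (C4) and the inequality in Proposition 4.1. Hence $f^*$ is concave. ■

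**Remark 4.3**

The words "almost every" in (C4) cannot be replaced by "every." For the unconstrained objective $(x^3-\varepsilon)^2$ we have $f^*=0$, although $\sigma(0,0;1)=2$.

The next result is a smooth counterpart, for any number of constraints, of the single-constraint result of Fiacco and Kyparisis (1982, Proposition 3.8).

**Corollary 4.4**

Consider $P_3(\varepsilon)$ under (A1) and (A2), with $M$ convex and LICQ at every optimal pair. If $f$ is jointly concave, the $g_i$ are jointly convex and the $h_j$ are jointly affine, then $f^*$ is concave on $S$.

*Proof:* Each $\Pi(z)$ is a singleton, so (C3) holds with $x'=x$. Each $\eta$ extends to a vector of $T(z)$, and $\nabla^2L$ is negative semidefinite. This gives (C4). ■

**Corollary 4.5**

Under (A1)–(A4), $f^*$ is affine on $S$ if and only if (C1)–(C4) hold.

*Proof:* Combine Propositions 3.1 and 4.2. ■

## 5. SHARPNESS OF THE ASSUMPTIONS

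The following construction is in the spirit of Whitney (1935).

**Proposition 5.1**

Let $d\ge2$ and $0<\alpha<1$. There is a function $f\in C^{d,\alpha}(E^d\times E^1)$ for which the unconstrained problem on $S=(0,1)$ satisfies (A1)–(A3), and

$$\frac{\partial f}{\partial\varepsilon}=-\varepsilon,\qquad \nabla^2f=\operatorname{diag}(0,\dots,0,1)$$

at every optimal pair, while $f^*(\varepsilon)=-\varepsilon^2/2$. Consequently, Propositions 3.1 and 4.2 both become false if $C^{d,1}$ is replaced by $C^{d,\alpha}$ in (A4).

*Proof:* Put $s=d-1+\alpha\in(1,d)$ and $\theta=2^{-d/s}<1/2$. For $a\in\{0,1\}^d$, let $[a]\in\{0,\dots,2^d-1\}$ be the integer with binary digits $a$. Let $K$ be the set of all points

$$(x,t)=\Big(\sum_{j\ge1}\theta^ja_j,\ \sum_{j\ge1}2^{-dj}[a_j]\Big),\qquad a_j\in\{0,1\}^d .$$

This set is compact, and its last coordinate takes every value in $[0,1]$. If two digit sequences first differ at position $j$, then

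$$\|x'-x\|\ge\theta^j\,\frac{1-2\theta}{1-\theta},\qquad |t'-t|\le2^{-d(j-1)}=2^d\theta^{sj}.$$

Hence $|t'-t|\le C\|x'-x\|^s$ on $K$.

To $w=(x,t)\in K$ attach the polynomial $P_w=(\varepsilon-t)^2$ on $E^d\times E^1$. At $w'=(x',t')\in K$, the difference $P_w-P_{w'}$ has value $(t'-t)^2$ and $\varepsilon$-derivative $2(t'-t)$, and all its other derivatives vanish. Since $2s\ge s+1=d+\alpha$,

$$|\partial^\nu(P_w-P_{w'})(w')|\le C'\|w'-w\|^{d+\alpha-|\nu|},\qquad|\nu|\le d .$$

These are the compatibility conditions of Whitney's extension theorem [Stein (1970, Chapter VI)]. That theorem provides a function $F$, with uniformly $\alpha$-Hölder derivatives of order $d$, whose Taylor polynomial of degree $d$ at each $w\in K$ is $P_w$. Expanding at a nearest point of $K$ and using $P_w\ge0$, we obtain

$$F\ge-C''\operatorname{dist}(\cdot,K)^{d+\alpha}.$$

Let $\rho$ be the regularized distance to $K$ constructed in the same chapter. It is comparable to $\operatorname{dist}(\cdot,K)$, is smooth off $K$, and satisfies $|\partial^\nu\rho|\le C_\nu\operatorname{dist}(\cdot,K)^{1-|\nu|}$ there. Therefore $\rho^{d+\alpha}$ is $C^{d,\alpha}$, and its derivatives through order $d$ vanish on $K$. For a large constant $N$, the function $F+N\rho^{d+\alpha}$ is zero on $K$ and positive elsewhere. Define

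$$f=F+N\rho^{d+\alpha}-\tfrac12\varepsilon^2 .$$

The optimal pairs are exactly the points of $K$ over $S$, and the stated formulas follow. Conditions (C1) and (C2) hold although $f^*$ is not convex. Also $\sigma(z;1)=1$ at every optimal pair, so (C4) fails although $f^*$ is concave. ■

Adding the squares of further variables gives such examples, with the same $d$, in every dimension $n\ge d$. The last example shows that (A3) cannot be omitted from Proposition 3.1, even for $C^\infty$ data and unique solutions.

**Example 5.2**

Let $b(s)=s\exp(-1/s^2)$, with $b(0)=0$. This is an increasing homeomorphism of $E^1$, and both $b$ and $|b|$ are $C^\infty$. Consider

$$\min\ x_2\quad\text{s.t.}\quad x_2+|b(x_1)|\pm2\big(\varepsilon-b(x_1)\big)\ge0 .$$

Every feasible point satisfies

$$x_2\ge2|\varepsilon-b(x_1)|-|b(x_1)|\ge|\varepsilon-b(x_1)|-|\varepsilon| .$$

The unique solution is thus $(b^{-1}(\varepsilon),-|\varepsilon|)$, and $f^*(\varepsilon)=-|\varepsilon|$ is not convex. Assumptions (A1), (A2) and (A4) hold, with $\xi=(0,1)$ in MFCQ, and (C1) holds by uniqueness.

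Moreover, $\nabla^2L=0$ at every optimal pair and for every multiplier. At $x_1=0$ this is because all derivatives of $b$ and $|b|$ vanish. Near $x_1\ne0$, $L$ is an affine function plus a constant multiple of $b(x_1)$, and stationarity forces that constant to be zero. Hence (C2) holds. The constant rank condition fails only at $\varepsilon=0$.

## 6. CONCLUDING REMARKS

Proposition 3.1 is the basic result of this paper. Within the class (A1)–(A4) it is necessary as well as sufficient, so it covers every problem in that class whose value function can be shown convex by a joint or generalized convexity assumption. It does not replace Proposition 2.2 of Fiacco and Kyparisis for problems without solutions, and for nonsmooth problems it extends only in the form given in Proposition 3.6. Proposition 4.2 answers their question about concavity for $P_3(\varepsilon)$ within the same class.

The necessity of (C1) and (C2) is a direct consequence of classical optimality conditions, and the upper estimate in Proposition 2.3(d) is of a standard type. Sufficiency of (C1) and (C2), and necessity of (C4), rest on Proposition 2.4, which adapts the methods of Morse and Bates to the optimality system. Section 5 shows that the smoothness this requires is optimal on the Hölder scale for every $d\ge2$, and that the convexity criterion does not hold under MFCQ alone.
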